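# Convergence Analysis of the W-cycle with One Jacobi Step for Transformed Saddle-Point Systems, with Applications to Stokes Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** After a block triangular transformation, a symmetric saddle-point system can be treated by multigrid with damped Jacobi smoothing. For a single smoothing step, the known theory bounds only the spectral radius of the two-grid method. We prove that the W-cycle converges with one step on any number of levels, provided that the damping parameter is below a threshold independent of that number. The assumptions are algebraic: a scaling of the smoothers, a stable splitting of the velocity space, and a comparison between coarse and fine Schur complements. Neither elliptic regularity nor the inf-sup constant of the domain is used. Up to constants, the iteration count is determined by a weighted splitting constant of the Schur complement, whose boundedness is necessary and sufficient for optimality. If the transformation is repeated on the coarse levels, the pressure must also be under-relaxed by a fixed factor. An example shows that this restriction cannot be dropped. For the Q1-iso-Q2/Q1 discretization of the Stokes problem on Lipschitz unions of coarse cells, we obtain a rate independent of the mesh and of the domain.

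**Keywords:** multigrid methods, W-cycle, saddle-point systems, Jacobi smoother, Stokes equation

## 1. Introduction

Convergence proofs for coupled multigrid methods for saddle-point systems usually combine a smoothing property with an approximation property [5, 9, 17, 21]. They give W-cycle convergence when the number of smoothing steps is large enough, and they rely on elliptic regularity. Convexity of the domain is removed in [6], where the smoother contains a multilevel preconditioner and sufficiently many steps are still required. Results for few steps are known for special smoothers adapted to divergence-free subspaces [8, 12]. The recent algebraic V-cycle bounds of [13] cover indefinite matrices when the coarse grid corrections are orthogonal in suitable inner products.

Notay [14, 15] proposed transforming the system by sparse block triangular matrices and then using pointwise smoothing. He proved two-grid convergence with one Jacobi step, assuming approximation properties only for the two diagonal blocks. Bolten, Donatelli, Ferrari and Furci expressed these assumptions through the symbols of circulant [3] and block circulant [4] matrices. They also repeated the transformation on every level, which gives a recursive three-step procedure. Its W-cycle performs well in their experiments, but their analysis concerns two consecutive levels at a time.

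The usual passage from two grids to the W-cycle needs a small two-grid contraction number in a norm. It is not available here, since the iteration matrix is nonnormal and only its spectral radius is bounded. In fact, two-grid convergence on every level does not imply W-cycle convergence for this procedure (Remark 2).

In this paper we analyze the full W-cycle. Under assumptions (H1)–(H3) below, and for small damping ω, Theorem 2 shows that

$$\|E^n\|\le c_1\exp\Big(-\frac{c_2\,n\,\omega}{1+\kappa}\Big),$$

where $E$ is the iteration matrix with one smoothing step and κ is a splitting constant of the Schur complement. The dependence on κ is sharp. The threshold for ω depends neither on κ nor on the number of levels. Velocity and pressure may use the same damping if the system is transformed only once. If it is transformed on every level, the pressure damping must be a small fixed fraction of ω. We know of no earlier multilevel result for these methods with one Jacobi step. The thresholds are not computed numerically, so the particular parameters used in the experiments of [4] are not certified.

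The proof compares $n$ cycles with $\mathrm e^{-n\omega G}$, where $G$ is the additive multilevel operator in which each level is weighted by the number of times it is visited. The comparison requires neither symmetry nor definiteness. It is a multilevel relative of the operator-norm Trotter formulas of [7], and it uses the contour technique of parabolic time stepping [20]. Working with the corrections of all levels at once goes back to Griebel [11]. The positivity obtained by changing the sign of the second block row is exploited in [1, 14].

The paper is organized as follows. Subsections 1.1–1.3 contain the notation, the method and the assumptions. Section 2 proves the comparison for general smoothers. Section 3 applies it to saddle-point systems, and Section 4 treats the Stokes equation.

### 1.1. Notation and preliminary results

Matrices are real and vectors may be complex. For a symmetric positive definite (SPD) matrix $X$ we put $\|x\|_X^2=\langle Xx,x\rangle$. We write $a\lesssim b$ for $a\le cb$, and $O(b)$ for a quantity of norm at most $cb$. Each section specifies what $c$ may depend on. Young's convolution inequality gives, for $t_i\ge0$,

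$$\sum_k2^k\Big(\sum_{i\ge k}t_i\Big)^2\lesssim\sum_i2^it_i^2,\qquad \sum_i2^{-i}\Big(\sum_{k<i}t_k\Big)^2\lesssim\sum_k2^{-k}t_k^2.\tag{1}$$

For $M\ge1$ we set

$$\vartheta=\frac1{4M},\qquad \mathcal Z=\{\mu\in\mathbb C:\ \operatorname{Re}\mu\le0,\ |\mu|\ge \mathrm e^{-(\pi/2)\tan\vartheta}\}.$$

**Lemma 1.** *Let $G$ act on a finite-dimensional normed space, with $\|(\lambda+G)^{-1}\|\le 2M/|\lambda|$ for $\lambda\ne0$, $|\arg\lambda|\le\pi/2+2\vartheta$. There is $\Lambda_0\ge1$, depending only on $M$, such that*

$$\|\mathrm e^{-tG}\|,\quad\|tG\mathrm e^{-tG}\|,\quad\|(\mu-\mathrm e^{-tG})^{-1}\|\ \le\ \Lambda_0\qquad(t>0,\ \mu\in\mathcal Z).$$

*Proof.* Let $\mathcal R=\{|\lambda|\le1\}\cup\{|\arg\lambda|\ge\pi/2+2\vartheta\}$. If φ is analytic near $\mathcal R$ and decays exponentially there, Cauchy's formula on $\partial\mathcal R$ gives

$$\|\varphi(-tG)\|\le \frac M\pi\int_{\partial\mathcal R}\frac{|\varphi(\lambda)|}{|\lambda|}\,|d\lambda|.$$

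The first two bounds follow with $\varphi=\mathrm e^\lambda$ and $\varphi=\lambda\mathrm e^\lambda$.

If $\lambda\in\mathcal R$ and $\operatorname{Re}\mathrm e^\lambda\le0$, then $|\operatorname{Im}\lambda|\ge\pi/2$, so $\operatorname{Re}\lambda\le-(\pi/2)\tan2\vartheta$. Hence the compact set $\mathrm e^{\mathcal R}\cup\{0\}$ has positive distance from $\mathcal Z$. The last bound follows with $\varphi=\mathrm e^\lambda/(\mu-\mathrm e^\lambda)$, since $(\mu-\mathrm e^\lambda)^{-1}=(1+\varphi)/\mu$. ∎

### 1.2. Multigrid methods for saddle-point systems

We consider

$$\mathcal A=\begin{bmatrix}A&B^T\\B&-C\end{bmatrix},\qquad S=C+BA^{-1}B^T,$$

where $A$ and $S$ are SPD and $C$ is symmetric nonnegative definite. We call the unknowns $u$ and $p$ velocity and pressure.

The levels are $k=0,\dots,L$, with $L\ge1$ and $\mathcal A_0=\mathcal A$. Suppose that $\mathcal A_k$ is given, with blocks $A_k,B_k,C_k$. Choose an SPD matrix $D_k$ and $\alpha_k\in[0,2]$ with $\alpha_kA_k\le2D_k$, and put

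$$\mathcal U_k=\begin{bmatrix}I&-\alpha_kD_k^{-1}B_k^T\\0&I\end{bmatrix},\qquad \hat{\mathcal A}_k=\mathcal U_k^T\mathcal A_k\mathcal U_k,\qquad \mathcal A_{k+1}=\mathcal P_k^T\hat{\mathcal A}_k\mathcal P_k .$$

Here $\mathcal P_k$ is a block diagonal prolongation of full column rank, and $\alpha_L=0$. The $(2,2)$ block of $\hat{\mathcal A}_k$ is $-\hat C_k$, where

$$\hat C_k=C_k+B_k\big(2\alpha_kD_k^{-1}-\alpha_k^2D_k^{-1}A_kD_k^{-1}\big)B_k^T.$$

Given SPD matrices $\Delta_k$ and numbers $\omega,\beta>0$, a smoothing step for $\hat{\mathcal A}_kx=b$ is

$$x\leftarrow x+\omega\begin{bmatrix}D_k^{-1}&0\\0&-\beta\Delta_k^{-1}\end{bmatrix}(b-\hat{\mathcal A}_kx).$$

The W-cycle on level $k<L$ consists of $\nu_1$ smoothing steps, a coarse grid correction by two cycles on level $k+1$, and $\nu_2$ smoothing steps. Level $L$ is solved exactly. We assume $\nu=\nu_1+\nu_2\ge1$ and put $\tau=\nu\omega$.

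The three-step procedure of [3, 4] is the case $D_k=\operatorname{diag}A_k$, $\Delta_k=\operatorname{diag}\hat C_k$, $\beta=1$. There the sign of the second block row is changed before smoothing and restored afterwards, which gives the same iterates. If $\alpha_k=0$ for $k\ge1$, the system is transformed only once.

Errors are written as $x=(v,p)$, with $v=u+A^{-1}B^Tp$. In these variables $\mathcal A$ becomes $\operatorname{diag}(A,-S)$. We use the norm

$$\|x\|^2=\|v\|_A^2+\|p\|_S^2,$$

which is within a factor 3 of $\|u\|_A^2+\|p\|_S^2$. The iteration matrix of the W-cycle on level 0 is denoted by $E$.

### 1.3. From two grids to many

Let $P_k$ and $Q_k$ be the products of the velocity and of the pressure prolongations from level $k$ to level 0, with $P_0=I$ and $Q_0=I$. Put $S_k=C_k+B_kA_k^{-1}B_k^T$. We assume that there are $\gamma,K\ge1$ and $\delta\in[0,1)$ with the following properties.

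**(H1)** $A_k\le\gamma D_k$ and $Q_k^TSQ_k\le\gamma\Delta_k$ for $k<L$.

**(H2)** For each $m$, every $w\in\operatorname{range}P_m$ can be written as $w=\sum_{k=m}^LP_kw_k$ with
$$\sum_{k=m}^{L-1}2^{m-k}\|w_k\|_{D_k}^2\le K\|w\|_A^2 .$$

**(H3)** $S_k\ge(1-\delta)\,Q_k^TSQ_k$ for $k\le L$.

Because of the decaying weights, (H2) is weaker than the usual stable splitting of SPD multigrid theory [22]. Lemma 3 shows that (H3) holds whenever the V-cycle for the block $A$ alone converges uniformly. The quality of the pressure prolongations is measured by

$$\kappa=\max_{p\ne0}\ \frac1{\|p\|_S^2}\min\Big\{\sum_{k=0}^{L-1}2^{-k}\|b_k\|_{\Delta_k}^2:\ p=\sum_{k=0}^LQ_kb_k\Big\}.\tag{2}$$

For $L=1$, (H2) is the approximation property for $A$ assumed in [14, Theorem 4.4]. Since $\hat C_0\le S$, the number κ is then at most the approximation constant assumed there for $\hat C_0$.

## 2. The W-cycle for general smoothers

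Let $T_0,\dots,T_L$ be linear operators on a finite-dimensional complex normed space. Put $T_k=0$, $E_k=I$ and $G_k=0$ for $k>L$. For $j\le L$ define

$$E_j=(I-\omega T_j)^{\nu_2}E_{j+1}^2(I-\omega T_j)^{\nu_1},\qquad G_j=\sum_{k\ge j}2^{k-j}T_k.\tag{3}$$

In this section the last level is also smoothed. Exact coarse solves are recovered in Section 3.

**Definition 1.** Let $M\ge1$. The family $(T_k)$ is *$M$-stable* if $\|T_k\|\le M$ for all $k$ and the following holds for every $j$ and every $\lambda\neq0$ with $\operatorname{Re}\lambda\ge0$. For arbitrary vectors $e,\epsilon_j,\dots,\epsilon_L$, put

$$z_k=2^{k-j}T_k(e+\epsilon_k),\qquad g=\lambda e+\sum_{k\ge j}z_k .$$

Then

$$|\lambda|\,\|e\|+|\lambda|^{1/2}|z|_-\le M\big(\|g\|+|\lambda|^{1/2}|\epsilon|_+\big),\tag{4}$$

where $|z|_-^2=\sum_{k\ge j}2^{j-k}\|z_k\|^2$ and $|\epsilon|_+^2=\sum_{k\ge j}2^{k-j}\|\epsilon_k\|^2$.

Throughout this section the family is $M$-stable, and all constants depend only on $M$.

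Inequality (4) extends to $|\arg\lambda|\le\pi/2+2\vartheta$, with $2M$ in place of $M$. To see this, apply it with the nearer of the points $\lambda_0=\pm\mathrm i|\lambda|$. This changes $g$ by $(\lambda_0-\lambda)e$, whose norm is at most $|\lambda|\|e\|/(2M)$, and that term can be absorbed. Taking $\epsilon=0$, we see that every $G_j$ satisfies the hypothesis of Lemma 1.

Put $\Lambda=2\Lambda_0(\Lambda_0+1)$. We call level $k$ *admissible* if, for all $\mu\in\mathcal Z$, the operator $\mu-E_k$ is invertible and

$$\|(\mu-E_k)^{-1}E_k\|\le\Lambda.$$

By Lemma 1 and the Neumann series,

$$\|E_k-\mathrm e^{-\tau G_k}\|\le\frac1{2\Lambda_0}\quad\Longrightarrow\quad\text{level $k$ is admissible.}\tag{5}$$

In particular, all levels $k>L$ are admissible.

**Lemma 2.** *There is $\tau_1>0$ with the following property. Let $\tau\le\tau_1$, and let all levels $k>j$ be admissible. If $s\ne0$, $|\arg s|\le\pi/2+\vartheta$ and $|\operatorname{Im}s|\le\pi$, then $\mathrm e^s-E_j$ is invertible and*

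$$\big\|(\mathrm e^s-E_j)^{-1}E_j-(s+\tau G_j)^{-1}\big\|\lesssim1+\frac\tau{|s|}.$$

*Proof.* After renumbering the levels we may take $j=0$. Put $\mu_k=\mathrm e^{s/2^k}$, and note that $-\mu_k\in\mathcal Z$ for $k\ge1$. Let $x_0,g_0$ be any vectors with $(\mu_0-E_0)x_0=E_0g_0$.

*Step 1: passing the equation to the next level.* Write $J_k^-=(I-\omega T_k)^{\nu_1}$ and $J_k^+=(I-\omega T_k)^{\nu_2}$. Suppose that $k\le L$ and $(\mu_k-E_k)x_k=E_kg_k$. Define

$$u_k=\mu_k^{-1}E_{k+1}^2J_k^-(x_k+g_k),\qquad 2g_{k+1}=J_k^-(x_k+g_k)-u_k,$$

$$x_{k+1}=u_k+(\mu_{k+1}+E_{k+1})^{-1}E_{k+1}g_{k+1}.$$

Then $x_k=J_k^+u_k$ and $(\mu_{k+1}^2-E_{k+1}^2)u_k=2E_{k+1}^2g_{k+1}$. Omitting the index $k+1$, we obtain

$$(\mu+E)(\mu-E)x=2E^2g+(\mu-E)Eg=(\mu+E)Eg .$$

Hence $(\mu_{k+1}-E_{k+1})x_{k+1}=E_{k+1}g_{k+1}$, and the construction continues up to level $L+1$.

*Step 2: the error on one level.* Assume $\tau M\le1/4$. For $0\le i\le\nu$ we have

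$$(I-\omega T_k)^i=I-\tau T_kq_i,\qquad q_i=\frac1\nu\sum_{l<i}(I-\omega T_k)^l,\qquad\|q_i\|\le2 .$$

Moreover $q_\nu=I-\tau T_k\tilde q$ with $\tilde q=\nu^{-1}\sum_{l<\nu}q_l$, so $\|q_\nu^{-1}\|\le2$. All these operators commute with $T_k$.

Put $t_k=\|g_k\|+\|g_{k+1}\|$. The definition of $g_{k+1}$ reads

$$\tau T_kq_\nu u_k=J_k^-g_k-2g_{k+1}.$$

It follows that $\tau T_ku_k=O(t_k)$, and therefore $x_k-u_k=O(t_k)$. It also follows that

$$g_k-2g_{k+1}=\tau T_k\big(u_k-\tilde q\,\tau T_ku_k+q_{\nu_1}g_k\big)=\tau T_k\big(u_k+O(t_k)\big).$$

Admissibility of level $k+1$ gives $x_{k+1}-u_k=O(t_k)$.

*Step 3: summation over the levels.* Put $e=2^{L+1}g_{L+1}/s$. Since $E_{L+1}=I$, we have $x_{L+1}=g_{L+1}/(\mu_{L+1}-1)$. The function $(\mathrm e^\sigma-1)^{-1}-\sigma^{-1}$ is bounded on $|\operatorname{Im}\sigma|\le\pi$, so $x_{L+1}-e=O(\|g_{L+1}\|)$. Step 2 now gives

$$g_k-2g_{k+1}=\tau T_k(e+\epsilon_k),\qquad\|\epsilon_k\|+\|x_k-e\|\lesssim\sum_{i=k}^{L+1}\|g_i\| .$$

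Let $\Gamma^2=\sum_{i=0}^{L+1}2^i\|g_i\|^2$. By (1),

$$|\epsilon|_++\|x_0-e\|\lesssim\Gamma.\tag{6}$$

Put $\lambda=s/\tau$ and $z_k=2^kT_k(e+\epsilon_k)$. Then $2^ig_i=g_0-\tau\sum_{k<i}z_k$. The case $i=L+1$ gives $\lambda e+\sum_kz_k=g_0/\tau$. By (1), (4) and (6),

$$\Gamma\lesssim\|g_0\|+\tau|z|_-\lesssim\big(1+|\lambda|^{-1/2}\big)\|g_0\|+\tau\Gamma .$$

For small τ the last term can be absorbed.

Finally, apply (4) to $e'=e-(s+\tau G_0)^{-1}g_0$, with the same $\epsilon_k$. The corresponding vector $g$ is zero, so $\|e'\|\lesssim|\lambda|^{-1/2}|\epsilon|_+$. Together with (6), this yields

$$\|x_0-(s+\tau G_0)^{-1}g_0\|\lesssim\big(1+|\lambda|^{-1/2}\big)^2\|g_0\| .$$

The choice $g_0=0$ shows that $\mu_0-E_0$ is injective. The estimate follows. ∎

**Theorem 1.** *Let $(T_k)$ be $M$-stable. There is $\tau_0>0$, depending only on $M$, such that for $\tau=\nu\omega\le\tau_0$,*

$$\|E_j^n-\mathrm e^{-n\tau G_j}\|\lesssim\tau+\frac1n\qquad(j\ge0,\ n\ge1).\tag{7}$$

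*Proof.* We first derive (7) for a level $j$ such that all levels $k>j$ are admissible.

Let $\mathcal C$ be the boundary of $\{|s|\ge1/n,\ |\arg s|\le\pi/2+\vartheta\}$, and let $\mathcal C'$ be its part in the strip $|\operatorname{Im}s|\le\pi$. The exponential maps $\mathcal C'$ onto a closed curve, which by Lemma 2 surrounds the spectrum of $E_j$. Hence

$$E_j^n=\frac1{2\pi\mathrm i}\int_{\mathcal C'}\mathrm e^{ns}(\mathrm e^s-E_j)^{-1}E_j\,ds,\qquad \mathrm e^{-n\tau G_j}=\frac1{2\pi\mathrm i}\int_{\mathcal C}\mathrm e^{ns}(s+\tau G_j)^{-1}ds .$$

The part $\mathcal C\setminus\mathcal C'$ contributes $O(1/n)$. By Lemma 2, the remaining difference is

$$\lesssim\int_{\mathcal C'}|\mathrm e^{ns}|\Big(1+\frac\tau{|s|}\Big)|ds|\lesssim\frac1n+\tau .$$

It remains to show that every level is admissible. We use downward induction. Suppose that all levels $k>j$ are admissible. Then (7) holds on all levels $k\ge j$, so $\|E_k^n\|\lesssim1$ for these $k$ and all $n$.

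By (3), $\|E_k-E_{k+1}^2\|\lesssim\tau$. Telescoping gives $\|E_k^n-E_{k+1}^{2n}\|\lesssim n\tau$, and thus

$$\|E_j-E_{j+m}^{2^m}\|\lesssim2^m\tau\qquad(m\ge0).$$

Since $\|G_j-2^mG_{j+m}\|\le2^mM$, Duhamel's formula and Lemma 1 give

$$\|\mathrm e^{-\tau G_j}-\mathrm e^{-2^m\tau G_{j+m}}\|\lesssim2^m\tau .$$

We combine these two bounds with (7) on level $j+m$, for $n=2^m$:

$$\|E_j-\mathrm e^{-\tau G_j}\|\lesssim2^m\tau+2^{-m}.$$

Choose $2^m$ within a factor 2 of $\tau^{-1/2}$. The right-hand side is then $O(\sqrt\tau)$, with a constant depending only on $M$. For small $\tau_0$, (5) shows that level $j$ is admissible. ∎

**Corollary 1.** *After decreasing $\tau_0$, the following statements hold for $\tau\le\tau_0$.*

1. *If $G_0$ is invertible, then $\|E_0^n\|\lesssim\exp\big(-c\,n\tau/(\tau+\|G_0^{-1}\|)\big)$ for some $c>0$.*
2. *If $\|E_0^n\|\le3/4$ for some $n\geq1$, then $G_0$ is invertible and $\|G_0^{-1}\|\lesssim n\tau$.*

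*Proof.* By Lemma 1 and (7), the powers of $E_0$ are uniformly bounded, and

$$\|E_0^n\|\lesssim\frac{\|G_0^{-1}\|}{n\tau}+\tau+\frac1n .$$

Hence $\|E_0^{n_0}\|\le1/2$ for some $n_0\lesssim1+\|G_0^{-1}\|/\tau$. This proves the first statement.

For the second, (7) gives $\|\mathrm e^{-ln\tau G_0}\|\le1/2$ for a sufficiently large fixed integer $l$. Then $G_0^{-1}=\int_0^\infty\mathrm e^{-tG_0}dt$ has norm at most $2\Lambda_0\,l\,n\tau$. ∎

## 3. The W-cycle for saddle-point systems

We return to the method of Subsection 1.2 and assume (H1)–(H3). Constants in this section depend only on $\gamma,K,\delta,\beta$, unless stated otherwise.

### 3.1. Structure of the coarse levels

Let $\Pi_k$ be the $A$-orthogonal projection onto $\operatorname{range}P_k$, and define

$$\Theta_k=P_kD_k^{-1}P_k^TA,\qquad F_{-1}=A^{-1}B^T,\qquad F_k=(I-\alpha_k\Theta_k)F_{k-1},\qquad H_k=(I-\Pi_k)F_k .$$

Since $\|I-\alpha_k\Theta_k\|_A\le1$, we have

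$$\|F_ky\|_A\le\|y\|_S\qquad\text{for all pressures }y.\tag{8}$$

**Lemma 3.** *The unknowns $(a,b)$ of $\hat{\mathcal A}_k$ correspond, on level 0, to $(v,p)=(P_ka+F_kQ_kb,\ Q_kb)$. Moreover $A_k=P_k^TAP_k$, and*

$$\hat C_k=Q_k^T(S-F_k^TAF_k)Q_k,\qquad S_k=Q_k^T(S-H_k^TAH_k)Q_k .$$

*In particular, (H3) is equivalent to*

$$\|H_ky\|_A^2\le\delta\|y\|_S^2\qquad(y\in\operatorname{range}Q_k).\tag{9}$$

*It holds if, for each $k$, the symmetric V-cycle for $A$ with smoothers $\alpha_iD_i^{-1}$, $i<k$, and exact solution on level $k$ has contraction number at most δ in the $A$-norm.*

*Proof.* Suppose that the unknowns of $\mathcal A_k$ correspond to $(P_ka+F_{k-1}Q_kb,\ Q_kb)$. This is true for $k=0$. Since $\mathcal A_k$ is a Galerkin restriction of $\operatorname{diag}(A,-S)$, we obtain $A_k=P_k^TAP_k$ and

$$B_k^T=P_k^TAF_{k-1}Q_k,\qquad C_k=Q_k^T(S-F_{k-1}^TAF_{k-1})Q_k .$$

Multiplication by $\mathcal U_k$ therefore replaces $F_{k-1}$ by $F_k$. Composition with $\mathcal P_k$ gives the induction hypothesis for $k+1$. The formulas for $\hat C_k$ and $S_k$ follow, because $H_k=(I-\Pi_k)F_{k-1}$.

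Finally, $H_k=Y_kA^{-1}B^T$, where

$$Y_k=(I-\Pi_k)(I-\alpha_{k-1}\Theta_{k-1})\cdots(I-\alpha_0\Theta_0).$$

The contraction number of the symmetric V-cycle is $\|Y_k\|_A^2$. ∎

By Lemma 3, a smoothing step on level $k$ multiplies the error on level 0 by $I-\omega T_k$, where

$$T_k(v,p)=(\Theta_kv+F_kQ_kq,\ Q_kq),\qquad q=\beta\Delta_k^{-1}Q_k^T(Sp-F_k^TAv).\tag{10}$$

By (H1) and (8), $\|T_k\|\lesssim1$. The error propagation operators of the cycles satisfy the recursion (3) for $j<L$. On level $L$ the operator is $I$ minus the Galerkin projection.

To apply Section 2, we replace the exact solve by smoothing on additional levels. Fix $L'\ge L$, and for $L\le k\le L'$ put

$$P_k=P_L,\qquad Q_k=Q_L,\qquad\alpha_k=0,\qquad D_k=A_L,\qquad\Delta_k=Q_L^TSQ_L .$$

We call this the *completed hierarchy*. It satisfies (H1) and (9) on all its levels. From now on, sums over levels end at $L'$.

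For a splitting as in (H2), the Cauchy–Schwarz inequality gives

$$\|P_Lw_L\|_A\le\big(1+\sqrt{\gamma K}\,2^{(L-m)/2}\big)\|w\|_A .$$

Thus (H2) remains true, with a larger constant, when all levels are included in the weighted sum. Applying it to $w=\Pi_mv$ and using $\|w\|_A^2=\langle Av,w\rangle$, we obtain

$$\|\Pi_mv\|_A\lesssim N_m(v),\qquad N_m(v)^2:=\sum_{k\ge m}2^{k-m}\|P_k^TAv\|_{D_k^{-1}}^2 .\tag{11}$$

Let κ′ be defined as in (2), with all levels up to $L'$ included in both sums. The same argument shows that

$$\kappa\le\kappa'\lesssim1+\kappa.\tag{12}$$

**Lemma 4.** *For arbitrary vectors $b_k$, put $y_i=\sum_{k\ge i}Q_kb_k$ and $w_m=\sum_{k\ge m}F_kQ_kb_k-H_my_m$. Then, for every $v$,*

$$|\langle Av,w_m\rangle|\lesssim N_m(v)\Big(\|y_m\|_S^2+\sum_{k\ge m}2^{m-k}\|b_k\|_{\Delta_k}^2\Big)^{1/2},$$

*with a constant independent of β.*

*Proof.* From $F_k=F_m-\sum_{i=m+1}^k\alpha_i\Theta_iF_{i-1}$ we get

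$$w_m=\Pi_mF_my_m-\sum_{i>m}\alpha_i\Theta_iF_{i-1}y_i .$$

By (H1) and (8),

$$|\langle Av,\Theta_iF_{i-1}y_i\rangle|\le\sqrt\gamma\,\|P_i^TAv\|_{D_i^{-1}}\|y_i\|_S .$$

Together with (11), this gives

$$|\langle Av,w_m\rangle|\lesssim N_m(v)\Big(\sum_{i\ge m}2^{m-i}\|y_i\|_S^2\Big)^{1/2}.$$

Now write $y_i=y_m-\sum_{m\le k<i}Q_kb_k$, and use (H1) and (1). ∎

### 3.2. Stability of the additive operator

We consider two cases:

**(a)** $\alpha_k=0$ for all $k\ge1$, and $\beta>0$ is arbitrary;

**(b)** the $\alpha_k$ are arbitrary as in Subsection 1.2, and $0<\beta\le\beta_0$.

The constant $\beta_0$ is fixed in the next proof.

**Proposition 1.** *There is $\beta_0\in(0,1]$, depending only on $\gamma,K,\delta$, such that in both cases the operators (10) of the completed hierarchy are $M$-stable with $M\lesssim1$.*

*Proof.* We only use (H1), (8), (9), (11) and Lemma 4. These properties persist when the finest levels are deleted and all operators continue to act on level 0. We may therefore take $j=0$ in Definition 1.

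Write $r=|\lambda|$, $e=(v,p)$, $\epsilon_k=(v_k,p_k)$ and $f=g/\lambda=(v_f,p_f)$. Define $a_k$ and $b_k$ by

$$\lambda2^{-k}D_ka_k=-P_k^TA(v+v_k),$$

$$\lambda2^{-k}\beta^{-1}\Delta_kb_k=-Q_k^T\big(S(p+p_k)-F_k^TA(v+v_k)\big).\tag{13}$$

Then $z_k=-\lambda(P_ka_k+F_kQ_kb_k,\ Q_kb_k)$. With the notation of Lemma 4,

$$v=v_f+\sum_k(P_ka_k+F_kQ_kb_k),\qquad p=p_f+y_0.\tag{14}$$

Put

$$\mathsf a^2=r\sum_k2^{-k}\|a_k\|_{D_k}^2,\qquad \mathsf b_m^2=\frac r\beta\sum_{k\ge m}2^{-k}\|b_k\|_{\Delta_k}^2,\qquad\mathsf b=\mathsf b_0,$$

$$\eta=\|f\|+r^{-1/2}|\epsilon|_+,\qquad\xi=\|e\|+\mathsf a+\mathsf b+\eta .$$

Since $|z|_-\lesssim r^{1/2}(\mathsf a+\sqrt\beta\,\mathsf b)$, inequality (4) follows once we prove

$$\xi\lesssim\eta.\tag{15}$$

We first record four relations whose constants are independent of β. Taking scalar products of the equations (13) with $a_k$ and $b_k$, and summing, gives

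$$\frac\lambda r\,\mathsf a^2+\Big\langle Av,\sum_kP_ka_k\Big\rangle=O(\eta\,\mathsf a),\tag{16}$$

$$\frac\lambda r\,\mathsf b_m^2+\langle Sp,y_m\rangle-\Big\langle Av,\sum_{k\ge m}F_kQ_kb_k\Big\rangle=O(\sqrt\beta\,\eta\,\mathsf b).\tag{17}$$

The first equation in (13) also gives

$$N_m(v)\lesssim(r2^{-m})^{1/2}(\mathsf a+\eta).\tag{18}$$

By (H1) and the Cauchy–Schwarz inequality,

$$\sum_{k<m}\|Q_kb_k\|_S\lesssim\Big(\frac{\beta(2^m-1)}r\Big)^{1/2}\mathsf b.\tag{19}$$

If $m>L'$, the terms containing $y_m$ or $w_m$ are understood to be zero.

*Case (a).* All $F_k$ with $k\ge0$ are equal to one matrix $F$. Put $u=\sum_kP_ka_k$ and $y=y_0$, so that $v=v_f+u+Fy$. By (8), the formula $[y]^2=\|y\|_S^2-\|Fy\|_A^2$ defines a seminorm with $[y]\le\|y\|_S$. Both $\|u\|_A$ and $\|y\|_S$ are $O(\xi)$. Hence (16), and (17) with $m=0$, become

$$\frac\lambda r\,\mathsf a^2+\|u\|_A^2+\langle AFy,u\rangle=O(\eta\xi),\qquad \frac\lambda r\,\mathsf b^2+[y]^2-\langle Au,Fy\rangle=O(\eta\xi).$$

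When we add the real parts, the mixed terms cancel. Since $\operatorname{Re}\lambda\ge0$, we obtain $\|u\|_A^2+[y]^2\lesssim\eta\xi$. The two identities then give

$$\mathsf a^2+\mathsf b^2\lesssim\eta\xi+\|u\|_A\,\xi\lesssim\eta^{1/2}\xi^{3/2}.$$

Let $m\ge0$ be the least integer with $2^m\ge r$. By (19), $\|y-y_m\|_S\lesssim\mathsf b$. If $m\le L'$, then (9) gives

$$(1-\delta)\|y_m\|_S^2\le[y_m]^2+\|\Pi_mFy_m\|_A^2 .$$

Here $Fy_m=v-v_f-u-F(y-y_m)$. Moreover $\|\Pi_mv\|_A\lesssim\mathsf a+\eta$, by (11) and (18). Therefore, for either position of $m$,

$$\|y\|_S\lesssim[y]+\|u\|_A+\mathsf a+\mathsf b+\eta .$$

Altogether $\xi\lesssim\eta^{1/4}\xi^{3/4}$, which is (15).

*Case (b).* Let $\beta\le1$. All constants in this part are independent of β. Let $m\ge0$ be the least integer with $2^m\ge r\beta^{-1/2}$. The purpose of this choice is that velocities on levels $k\ge m$ are almost solved for, while pressures on levels $k<m$ hardly move.

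Put $R=(\eta+\beta^{1/4}\xi)\xi$. By (14) and (19),

$$\sum_{k<m}\|Q_kb_k\|_S\lesssim\beta^{1/4}\mathsf b,\qquad\|p-y_m\|_S\lesssim\eta+\beta^{1/4}\mathsf b .\tag{20}$$

In particular $\|y_m\|_S\lesssim\xi$. Lemma 4 and (18) give

$$|\langle Av,w_m\rangle|\lesssim(\mathsf a+\eta)\big(\beta^{1/4}\|y_m\|_S+\beta^{1/2}\mathsf b\big)\lesssim R .$$

By (14),

$$\sum_kP_ka_k=v-v_f-\sum_{k<m}F_kQ_kb_k-H_my_m-w_m .$$

Thus (16) and (17) reduce to

$$\frac\lambda r\,\mathsf a^2+\|v\|_A^2-\langle Av,H_my_m\rangle=O(R),\qquad \frac\lambda r\,\mathsf b_m^2+\|y_m\|_S^2-\langle Av,H_my_m\rangle=O(R).$$

Adding the real parts and using (9), we find

$$(1-\sqrt\delta)\big(\|v\|_A^2+\|y_m\|_S^2\big)\lesssim R .$$

The two identities now give $\mathsf a^2+\mathsf b_m^2\lesssim R$, and (20) gives $\|p\|_S^2\lesssim R$. For the remaining levels, (13) yields directly

$$\mathsf b^2-\mathsf b_m^2\lesssim\frac\beta r\sum_{k<m}2^k\big(\|e\|^2+\|\epsilon_k\|^2\big)\lesssim\sqrt\beta\,\xi^2\le R .$$

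Hence $\xi^2\lesssim(\eta+\beta^{1/4}\xi)\xi$. For $\beta\le\beta_0$ with $\beta_0$ small, this implies (15). ∎

**Proposition 2.** *In cases (a) and (b), the operator $G_0=\sum_k2^kT_k$ of the completed hierarchy is invertible, and*

$$\kappa\lesssim\|G_0^{-1}\|\lesssim1+\kappa .$$

*Proof.* For $e=(v,p)$ put

$$\rho_k=Q_k^T(Sp-F_k^TAv),\qquad\mathcal N^2=N_0(v)^2+\sum_k2^k\|\rho_k\|_{\Delta_k^{-1}}^2 .$$

Apply (15) with $\epsilon=0$ and $\lambda>0$. By (13), the bound $\mathsf a+\mathsf b\lesssim\eta$ means that

$$\mathcal N^2\lesssim\lambda^{-1}\big(\lambda\|e\|+\|G_0e\|\big)^2 .$$

Minimizing over λ, we obtain

$$\mathcal N^2\lesssim\|e\|\,\|G_0e\|.\tag{21}$$

Since $\Pi_0=I$, (11) gives $\|v\|_A\lesssim\mathcal N$. Choose $p=\sum_kQ_kb_k$ with $\sum_k2^{-k}\|b_k\|_{\Delta_k}^2\le\kappa'\|p\|_S^2$. As $H_0=0$, Lemma 4 gives

$$\|p\|_S^2=\sum_k\langle\rho_k,b_k\rangle+\langle Av,w_0\rangle\lesssim(1+\kappa')^{1/2}\,\mathcal N\,\|p\|_S .$$

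Thus $\|e\|^2\lesssim(1+\kappa')\mathcal N^2$. Invertibility and the upper bound follow from (21) and (12).

Conversely, given a pressure $q$, let $e=G_0^{-1}(0,q)$. By (10), $q=\sum_kQ_kb_k$ with $b_k=2^k\beta\Delta_k^{-1}\rho_k$. By (21),

$$\sum_k2^{-k}\|b_k\|_{\Delta_k}^2\lesssim\mathcal N^2\lesssim\|G_0^{-1}\|\,\|q\|_S^2 .$$

Hence $\kappa\le\kappa'\lesssim\|G_0^{-1}\|$. ∎

### 3.3. Convergence and optimality

We can now prove the main result, for the original method with an exact solve on level $L$.

**Theorem 2.** *Assume (H1)–(H3), and let (a) or (b) hold. There are positive constants $\tau_0,c_1,c_2,c_3$, depending only on $\gamma,K,\delta,\beta$, with the following property. If $\nu=\nu_1+\nu_2\ge1$ and $0<\nu\omega\le\tau_0$, then*

$$\|E^n\|\le c_1\exp\Big(-\frac{c_2\,n\,\nu\omega}{1+\kappa}\Big)\qquad(n\ge1).$$

*Conversely, $\|E^n\|\le1/2$ implies $n\ge c_3\,\kappa/(\nu\omega)$.*

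*Consequently, consider a family of hierarchies with common $\gamma,K,\delta$, and fixed $\beta,\nu,\omega$ as above. The number of W-cycles needed to halve every error is bounded over the family if and only if κ is bounded.*

*Proof.* Let $E^{(L')}$ be the operator $E_0$ of (3) for the completed hierarchy. By Propositions 1 and 2 and Corollary 1, the upper bound holds for $E^{(L')}$. Likewise, $\|(E^{(L')})^n\|\le3/4$ implies $\kappa\lesssim n\tau$. The constants are independent of $L'$. It therefore suffices to show that $E^{(L')}\to E$ as $L'\to\infty$.

In the completed hierarchy, the cycle on level $L$ is

$$(I-\omega T_L)^{\nu(2^{L'-L+1}-1)}.$$

Let $X_L$ be the space of level $L$, viewed on level 0 as in Lemma 3. By (H3), $\mathcal A_L$ is nonsingular, so the Galerkin projection onto $X_L$ exists. The operator $T_L$ vanishes on the kernel of this projection and is invertible on $X_L$.

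Lemma 1 gives $\mathrm e^{-tT_L}\to0$ on $X_L$ as $t\to\infty$. Apply (7) with $j=L'=L$. For small $\tau_0$, it shows that some power of $(I-\omega T_L)^\nu$ has norm less than 1 on $X_L$. Hence the cycle on level $L$ tends to $I$ minus the Galerkin projection, which is the exact coarse solve. By (3), $E^{(L')}\to E$. ∎

**Remark 1.** Taking $b_0=p$ in (2) gives $\kappa\le\lambda_{\max}(S^{-1}\Delta_0)$. For block circulant blocks, $S$ is generated by $\mathbf f_S=\mathbf f_C+\mathbf f_B\mathbf f_A^{-1}\mathbf f_B^H$, so

$$\kappa\le\frac{\|\Delta_0\|_2}{\min_{\boldsymbol\theta}\lambda_{\min}(\mathbf f_S(\boldsymbol\theta))},$$

where the minimum is taken over the Fourier grid. Theorem 2 itself needs no circulant or Toeplitz structure.

**Remark 2.** The restriction on β in case (b) cannot be removed. Take $A=B=I_3$, $C=0$ and $L=2$. Let $P_1=Q_1$ consist of the first two columns of $I_3$, and $P_2=Q_2$ of the first column. Use the three-step procedure of [3, 4] with $\alpha_0=\alpha_1=1.9$ and $\beta=1$. Assumptions (H1)–(H3) hold with $\gamma=1/0.19$, $K=1$ and $\delta=0$.

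The problem decouples into three systems of order two. On each system present on level $k$ we have

$$T_k=\begin{bmatrix}1-F_k^2/\Delta_k&F_k/\Delta_k\\-F_k/\Delta_k&1/\Delta_k\end{bmatrix},\qquad F_0=-0.9,\quad F_1=0.81,\quad\Delta_k=1-F_k^2 .$$

These matrices have trace 2 and positive determinant. Both two-grid methods therefore converge for small ω.

The second system is smoothed on levels 0 and 1 and is absent from level 2. There $E=I-\tau(T_0+2T_1)+O(\tau^2)$, and

$$\det(T_0+2T_1)=\frac2{\Delta_0\Delta_1}\Big(3\Delta_0+\frac32\Delta_1-(F_0-F_1)^2\Big)=\frac{2\,(1.08585-2.9241)}{\Delta_0\Delta_1}<0 .$$

Thus $T_0+2T_1$ has a negative eigenvalue, and the W-cycle diverges for all sufficiently small ω.

## 4. Saddle-point matrices from the Stokes equation

### 4.1. The finite element hierarchy

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz domain which is a union of cells of a uniform Cartesian grid $\mathcal T_{L+1}$. In particular, the cells around any vertex are connected through faces. Repeated bisection gives grids $\mathcal T_L,\dots,\mathcal T_{-1}$, with mesh widths $h_k$.

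The Dirichlet boundary $\Gamma_D$ is a union of faces of $\mathcal T_{L+1}$, and natural conditions hold on the rest of the boundary. We assume that both parts are nonempty. Let $\mathbf H^1_D$ denote the vector fields in $H^1(\Omega)^d$ that vanish on $\Gamma_D$.

On level $k$, the pressures are continuous and multilinear on $\mathcal T_k$. The velocities belong to $\mathbf H^1_D$ and are multilinear on $\mathcal T_{k-1}$. This is the Q1-iso-Q2/Q1 pair used in [4]. The matrices $A$ and $B$ represent $(\nabla u,\nabla w)$ and $-(\operatorname{div}u,q)$ on level 0, and $C=0$. The prolongations are the natural embeddings, and $D_k=\operatorname{diag}A_k$.

Fix $\alpha_*\in(0,1]$, and assume that $\alpha_kA_k\le(2-\alpha_*)D_k$ for all $k<L$. We consider two methods.

- **(I)** The three-step procedure: $\alpha_k\ge\alpha_*$ and $\Delta_k=\operatorname{diag}\hat C_k$ for all $k<L$.
- **(II)** At most one transformation: $\alpha_k=0$ for $k\ge1$, and $\Delta_k$ is the diagonal of the pressure mass matrix of level $k$.

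We identify coefficient vectors with finite element functions. In Lemma 5 and in the verification of (H1)–(H3), constants depend only on $d$ and $\alpha_*$.

We use three standard facts, all of which have local proofs.

First, $\|w_k\|_{D_k}$ is equivalent to $h_k^{-1}\|w_k\|_{L^2}$.

Second, there are quasi-interpolants $I_k$ of Scott–Zhang type [18] onto the velocities of level $k$, with

$$h_k^{-1}\|w-I_kw\|_{L^2}+\|\nabla I_kw\|_{L^2}\lesssim\|\nabla w\|_{L^2}\qquad(w\in\mathbf H^1_D).\tag{22}$$

Third, the strengthened Cauchy–Schwarz inequality [22] gives

$$\Big\|\sum_kP_kw_k\Big\|_A^2\lesssim\sum_k\|w_k\|_{D_k}^2.\tag{23}$$

The next lemma is the macroelement argument of [2, 19]. We include it to show that its constant does not depend on Ω.

**Lemma 5.** *Every pressure $q$ of level $k\le L$ satisfies*

$$\sup_{w\in\mathbf H_D^1}\frac{(\operatorname{div}w,q)}{\|\nabla w\|_{L^2}}\lesssim\|P_k^TB^Tq\|_{A_k^{-1}} .$$

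*Moreover, $\|P_k^TB^Tq\|_{D_k^{-1}}^2\gtrsim h_k^d$ if $q$ is a nodal basis function of level $k$.*

*Proof.* On $[0,2]$, consider the hat functions of half-width $1/2$ centered at $1/2$, $1$ and $3/2$. A function that is constant on $[0,1]$ and on $[1,2]$, and orthogonal to these hats, is zero. The same is true for a continuous function that is linear on both intervals. Indeed, the outer hats force it to vanish at $1/2$ and $3/2$, and the middle hat then forces it to vanish at 1.

Taking tensor products, we see that $\nabla q=0$ on a cell $Z\in\mathcal T_{k+1}$ whenever $(\operatorname{div}w,q)=0$ for all velocities $w$ of level $k$ supported in $Z$. A nodal basis function is nonconstant on some such cell, so the second claim follows by scaling. Scaling and summation over the cells also give

$$\sum_Z\|q-\bar q_Z\|_{L^2(Z)}^2\lesssim\|P_k^TB^Tq\|_{A_k^{-1}}^2,$$

where $\bar q_Z$ is the mean of $q$ over $Z$.

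Given $w\in\mathbf H^1_D$, correct $I_kw$ by hat functions at the centers of the faces of $\mathcal T_{k+1}$, so that the result $\tilde w$ has the same flux as $w$ through each face. No correction is needed on $\Gamma_D$. The trace inequality and (22) give $\|\nabla\tilde w\|_{L^2}\lesssim\|\nabla w\|_{L^2}$. The first claim follows from

$$(\operatorname{div}w,q)=(\operatorname{div}\tilde w,q)+\sum_Z\big(\operatorname{div}(w-\tilde w),\,q-\bar q_Z\big)_Z .\qquad∎$$

### 4.2. Convergence with one smoothing step

**Theorem 3.** *There is $\beta_0>0$, depending only on $d$ and $\alpha_*$, with the following property. Consider method (I) with $0<\beta\le\beta_0$, or method (II) with any $\beta>0$. There are positive constants $\omega_0,c_1,c_2$, depending only on $d,\alpha_*,\beta$, such that the W-cycle with one pre- or post-smoothing step and $0<\omega\le\omega_0$ satisfies*

$$\|E^n\|\le c_1\mathrm e^{-c_2n\omega}\qquad(n\ge1).$$

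*The constants are independent of the mesh, the number of levels, Ω and $\Gamma_D$.*

*Proof.* We check the assumptions of Theorem 2. If $B^Tp=0$, Lemma 5 shows that $p$ is constant. The natural part of the boundary then forces $p=0$. Hence $S$ is SPD.

*Assumption (H2).* Take $w_k=(I_k-I_{k+1})w$ for $m\le k<L$, and $w_L=I_Lw$. By (22), $\|w_k\|_{D_k}\lesssim\|w\|_A$ for $k<L$. The weights $2^{m-k}$ have sum at most 2.

*Assumption (H3).* Let $q$ be a pressure of level $k$. Put $v=A^{-1}B^Tq$ and $v_i=F_iq$, so that $v_{-1}=v$ and $\|v\|_A=\|q\|_S$. The restriction on $\alpha_i$ gives

$$\|v_{i-1}\|_A^2-\|v_i\|_A^2\ge\alpha_*\alpha_i\|P_i^TAv_{i-1}\|_{D_i^{-1}}^2.\tag{24}$$

Since $v-v_{k-1}=\sum_{i<k}\alpha_i\Theta_iv_{i-1}$, inequalities (23) and (24) imply

$$\|v-v_{k-1}\|_A^2\lesssim\|v\|_A^2-\|v_{k-1}\|_A^2.\tag{25}$$

By Lemma 3, (25) and Lemma 5,

$$\langle S_kq,q\rangle=\|v\|_A^2-\|v_{k-1}\|_A^2+\|\Pi_kv_{k-1}\|_A^2\gtrsim\|\Pi_kv\|_A^2=\|P_k^TB^Tq\|_{A_k^{-1}}^2\gtrsim\|q\|_S^2 .$$

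*Assumption (H1).* The bound $A_k\lesssim D_k$ follows from the finite overlap of the basis functions. Since $\|q\|_S^2\le d\,\|q\|_{L^2}^2$, it suffices to show that $\Delta_k$ is equivalent to $h_k^dI$.

This is clear for method (II). For method (I), the upper bound follows from $\hat C_k\le Q_k^TSQ_k$. For the lower bound, let $q$ be a nodal basis function. By (24), (25) and Lemma 5,

$$\langle\hat C_kq,q\rangle=\|v\|_A^2-\|v_k\|_A^2\gtrsim\|v-v_{k-1}\|_A^2+\|P_k^TAv_{k-1}\|_{D_k^{-1}}^2\gtrsim\|P_k^TAv\|_{D_k^{-1}}^2\gtrsim h_k^d .$$

*The bound on κ.* Let $Z$ run over the cells of $\mathcal T_L$ and the unions of two such cells with a common face. On each of these boxes, Nečas' inequality [10] gives

$$\|p-\bar p_Z\|_{L^2(Z)}\lesssim\sup_{w\in H_0^1(Z)^d}\frac{(\operatorname{div}w,p)}{\|\nabla w\|_{L^2}} .$$

The boxes split into a bounded number of families with disjoint interiors. Summing over each family and using Lemma 5 on level 0, we obtain

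$$\sum_Z\|p-\bar p_Z\|_{L^2(Z)}^2\lesssim\|p\|_S^2 .$$

Let $b_L$ be the pressure of level $L$ whose value at each vertex is the mean of $p$ over one adjacent cell. The cells around a vertex are connected through faces, so $\|p-Q_Lb_L\|_{L^2}\lesssim\|p\|_S$. Taking $b_0=p-Q_Lb_L$ and $b_k=0$ for $0<k<L$ in (2), we find $\kappa\lesssim1$.

Theorem 2 now applies, in case (b) for method (I) and in case (a) for method (II). ∎

**Remark 3.** In the variables $(u,p)$, each basis vector of level $k$ is supported within distance $O(h_0+\dots+h_k)=O(h_k)$ of its node. All matrices therefore have a bounded number of nonzero entries per row. For a fixed coarsest grid, the cost of one W-cycle is proportional to the number of unknowns.

**Remark 4.** Theorem 3 covers reentrant corners and the mixed boundary conditions of [4]. In two dimensions $A_k\le\frac32D_k$, so the value $\alpha_k=2/3$ chosen there is allowed. The theorem also covers long channels, where the inf-sup constant tends to zero and mass matrix preconditioning deteriorates [16]. The slowly varying pressures responsible for this are handled by the exact solve on the coarsest grid.

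## 5. Conclusions

We have proved multilevel convergence of the W-cycle for transformed saddle-point systems with a single damped Jacobi step. Under (H1)–(H3) and for sufficiently small damping, optimality is equivalent to the boundedness of one splitting constant of the SPD Schur complement. When the transformation is repeated on every level, the pressure must be under-relaxed by a fixed factor, and without this the cycle can diverge although all two-grid methods converge. For the Q1-iso-Q2/Q1 Stokes discretization, the resulting rate is independent of the mesh and of the domain.

The argument uses the geometric growth of the number of visits to the coarse levels, and it says nothing about the V-cycle. Finding realistic values of $\omega_0$ and $\beta_0$, for instance from the symbols of the blocks, remains open.
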